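# SUFFICIENCY AND THE JACOBI CONDITION FOR SOBOLEV HAMILTONIANS AND METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the basic problem in $n$ unknowns when the Hamiltonian $H$ and its gradient $H_p$ are continuous in $(x,p)$, $H_{pp}>0$, and the second derivatives of $H$ are continuous in $p$ but only $L^q$ in $x$ and $L^1$ in $t$. Jacobi's necessary and sufficient conditions for a strong local minimum hold along almost every extremal if $q>n/2$ or $n\le 2$. For all other $n$ and $q\ge1$, sufficiency can fail along almost every extremal. For continuous $W^{2,q}$ metrics on an open subset of $\mathbf R^N$ the exact range is $q>(N-1)/2$ or $N\le 3$. The case $q=1$ rests on the following fact, also proved here: the flow of a compactly supported, divergence-free $W^{1,1}$ vector field is bi-Lipschitz off a set of arbitrarily small measure.

## 1. Introduction

This section sets out the problem and the results, and places them beside what is known for smoother data.

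**1.1 *The problem.*** Let $L:[a,b]\times\mathbf R^n\times\mathbf R^n\to(-\infty,+\infty]$ be Borel, and lower semicontinuous in its last variable. We seek to minimize

$$J(x):=\int_a^b L(t,x(t),\dot x(t))\,dt$$

over the *arcs* (absolutely continuous functions) with prescribed values at $a$ and $b$; these arcs are called feasible. A feasible $x$ is a *strong local minimum* if $J(y)\ge J(x)$ for all feasible $y$ with $\|y-x\|_\infty$ small. It is a *weak local minimum* if this holds when $\|\dot y-\dot x\|_\infty$ is small as well.

Clarke and Zeidan [9] proved the sufficiency theorems of Jacobi and Weierstrass without fields of extremals, and so lowered the smoothness asked of $L$ from $C^3$ to $C^2$. The Jacobi equation, however, makes sense as soon as its coefficients are integrable. We shall determine how far down the Sobolev scale the theory remains true.

The hypotheses are best placed on the Hamiltonian

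$$H(t,x,p):=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.$$

Let $1\le q<\infty$, and let $\Omega$ be relatively open in $[a,b]\times\mathbf R^{2n}$. We assume the following.

(H1) $H$ is finite and Borel on $\Omega$. The gradient $H_p$ exists there, and $H$, $H_p$ are continuous in $(x,p)$.

(H2) The distributional derivatives of $H(t,\cdot,\cdot)$ of orders one and two are represented by Borel functions on $\Omega$ which are continuous in $p$. On each compact subset of $\Omega$, $H$ and these derivatives are bounded by a function $k(t,x)$ with $\int_a^b\|k(t,\cdot)\|_{L^q}\,dt<\infty$.

(H3) $H_{pp}$ is positive definite.

They hold near any extremal of a $C^2$ Lagrangian which satisfies the strengthened Legendre and Weierstrass conditions of [9]. They also hold for

$$L=\tfrac12|v|^2-V(t,x) \tag{1.1}$$

when $V$ is Borel, continuous in $x$, and in $L^1([a,b];W^{2,q}_{\rm loc})$.

On $\Omega$ the supremum defining $H$ is attained, because $H$ is finite near $p$ and $L$ is lower semicontinuous. Any maximizer is a subgradient of $H(t,x,\cdot)$. Hence

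$$L(t,x,v)\ge\langle p,v\rangle-H(t,x,p),\quad\text{with equality for } v=H_p(t,x,p). \tag{1.2}$$

**1.2 *Extremals and conjugate points.*** An *extremal* is an arc $z=(x,p)$, with graph in $\Omega$, such that

(E) $\quad\dot x=H_p(t,x,p),\qquad \dot p=-H_x(t,x,p)$ a.e.

One cannot expect a theorem about every extremal. Take $n=1$ and $V=|x|^\alpha$ in (1.1), with $2-1/q<\alpha<2$. The hypotheses hold, yet the extremal $x=0$ is not a weak local minimum on any interval.

The appropriate notion comes from DiPerna and Lions [11]. Let $F\in L^1([a,b];W^{1,1}(\mathbf R^m;\mathbf R^m))$ be divergence-free and compactly supported. Then $F$ has a flow $\Phi_{s,t}$ with these properties:

- for almost every $z$, the arc $t\mapsto\Phi_{s,t}(z)$ solves $\dot z=F(t,z)$ and equals $z$ at time $s$;
- each $\Phi_{s,t}$ preserves Lebesgue measure, and $\Phi_{s,t}=\Phi_{s',t}\circ\Phi_{s,s'}$ a.e.;
- each $\Phi_{s,t}$ is the limit in measure of the flows of the mollified fields.

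We write $\Phi_t=\Phi_{a,t}$.

If $\chi$ is smooth with compact support in $\Omega$, the Hamiltonian vector field of $\chi H$ is of this kind. We say that a property holds for *almost every extremal* if, for every such $\chi$, it holds for almost all of those trajectories whose graphs lie in the interior of $\{\chi=1\}$. When (E) has a global flow, this means for almost every initial value, by local uniqueness [1].

Along almost every extremal the matrices

$$A(t)=H_{px}(t,z(t)),\qquad B(t)=H_{pp}(t,z(t)),\qquad C(t)=-H_{xx}(t,z(t))$$

are integrable, by Fubini's theorem. The Jacobi equation is the system

$$\dot u=Au+Bw,\qquad \dot w=Cu-A^*w, \tag{1.3}$$

where $*$ denotes transpose. A point $c>a$ is *conjugate* if (1.3) has a nonzero solution with $u(a)=u(c)=0$. The two forms of the Jacobi condition are

(J) $\quad$ no point of $(a,b)$ is conjugate;

(J)′ $\quad$ no point of $(a,b]$ is conjugate.

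**1.3 *Necessary and sufficient conditions.*** Call the pair $(n,q)$ *admissible* if

$$q>n/2\quad\text{or}\quad n\le2.$$

These are the pairs for which $W^{2,q}(\mathbf R^n)$ is contained in $L^\infty$.

**THEOREM 1.** *Assume* (H1)–(H3), *with $(n,q)$ admissible. Then almost every extremal $(x,p)$ has the following properties.*

(a) *If* (J)′ *holds, there are $\epsilon,\kappa>0$ such that*
$$J(y)\ge J(x)+\kappa\|y-x\|_\infty^2$$
*for every arc $y$ with the same end values as $x$ and with $\|y-x\|_\infty<\epsilon$.*

(b) *If $x$ is a strong local minimum, then* (J) *holds.*

(c) *Assertions* (a) *and* (b) *also hold on every subinterval of $[a,b]$, and $x$ is a strong local minimum on all sufficiently short subintervals.*

Thus with one or two unknowns, integrability of the second derivatives is enough.

For geodesics one dimension is gained. Let $g$ be a continuous Riemannian metric on an open set $O\subset\mathbf R^N$, $N\ge2$, with entries in $W^{2,q}_{\rm loc}$. By the Gagliardo–Nirenberg inequality $Dg\in L^{2q}_{\rm loc}$, so $G:=g^{-1}$ is in $W^{2,q}_{\rm loc}$ too. The energy $L=\frac12\langle g(x)v,v\rangle$ has the Hamiltonian $\frac12\langle G(x)p,p\rangle$, which satisfies (H1)–(H3) over $O$. Its extremals are the *geodesics*.

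**THEOREM 2.** *Let $g$ be as above, and suppose that $q>(N-1)/2$ or $N\le3$. For almost every geodesic $x$, on $[a,b]$ and on each subinterval,* (J)′ *implies that $x$ is a strict strong local minimum of the energy, and* (J) *is necessary for a strong local minimum. Moreover, all sufficiently short subarcs of $x$ are shortest paths in $O$.*

Neither range can be enlarged.

**THEOREM 3.** *Let $n\ge3$. There is a continuous $V\in W^{2,n/2}(\mathbf R^{n+1})$, with $0\le V\le1$, having the following property. Both for the Lagrangian* (1.1) *on $\mathbf R^n$ and for the energy of the metric $(2-V)I$ on $\mathbf R^{n+1}$, almost every extremal fails to be a weak local minimum on every subinterval.*

The closest earlier sufficiency results known to us assume bounded second derivatives. Zeidan [20] treats Hamiltonians with Lipschitz gradient by means of a Riccati inequality for generalized Jacobians. Geodesics of $C^{1,1}$ metrics are locally shortest (see Minguzzi [17]), while Hartman and Wintner [12] showed that an individual geodesic of a less regular metric need not be. Results for almost every trajectory are known under assumptions of a different nature: a lower curvature bound in the sense of Alexandrov [14][7], or optimality of an entire incompressible flow [2]. Here there is no one-sided bound, and nothing is known beforehand to minimize.

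**1.4 *The Hamilton–Jacobi inequality and the flow.*** From [9] we take the verification function

$$W(t,y)=\langle p(t),y\rangle+\tfrac12\langle Q(t)(y-x(t)),y-x(t)\rangle.$$

There $Q$ solves a strict Riccati inequality, and the strictness absorbs the Taylor remainder at each $t$. In our setting the remainder is small only after integration in $t$. We therefore let $Q$ solve the Riccati equation, and put all the strictness into one jump of $Q$, at the instant when the competitor is farthest from $x$.

What is then needed is a differentiation theorem for averages over tubes about an extremal. For admissible pairs with $q>1$ the Hardy–Littlewood maximal theorem would serve. For $q=1$ it does not, since the maximal function need not be integrable. We use the following instead. We write $\mathbb B(z,r)$ for an open ball and $\operatorname{av}_X$ for the mean value over $X$.

**THEOREM 4.** *Let $F\in L^1([a,b];W^{1,1}(\mathbf R^m;\mathbf R^m))$ be divergence-free and compactly supported.*

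(i) *For each $\lambda>0$ there is a set $S$ with*
$$|\mathbf R^m\setminus S|\le K_m\int_a^b\!\!\int(|DF|-\lambda)_+\,dz\,dt$$
*such that, with $\Lambda=2^{1+K_m\lambda(b-a)}$,*
$$\Lambda^{-1}|z-z'|\le|\Phi_t(z)-\Phi_t(z')|\le\Lambda|z-z'|\qquad(z,z'\in S,\ t\in[a,b]).$$
*Here $K_m$ depends only on $m$. In particular, $\Phi_t$ is approximately differentiable almost everywhere.*

(ii) *Let $E$ be a separable Banach space and $h\in L^1([a,b];L^q(\mathbf R^m;E))$. For almost every $z$,*
$$\lim_{r\to0}\int_a^b\Big(\operatorname{av}_{\mathbb B(\Phi_t(z),r)}\|h(t,\cdot)-h(t,\Phi_t(z))\|^q\Big)^{1/q}dt=0.$$

Lipschitz bounds off small sets were obtained for $W^{1,q}$ fields, $q>1$, by Ambrosio, Lecumberry and Maniglia [3] and by Crippa and De Lellis [10], whose method reaches $DF\in L\log L$. For $W^{1,1}$ and $BV$ fields the results known to us give differentiability in measure [15][5], a strictly weaker property than approximate differentiability [4].

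Two ingredients of our proof have precedents. A covering lemma for tubes along mollified flows is proved by Yang [19], under a condition on the maximal function of $DF$. The splitting of an integrable gradient into a bounded part and a small part is used in [13][6].

Below, $K$ denotes a constant which may change from line to line.

## 2. Tubes about the trajectories of a Sobolev flow

Let $F$ be as in Theorem 4, and put $f=|DF|$. Let $F_r$ be the convolution of $F(t,\cdot)$ with a standard mollifier supported in $\mathbb B(0,r)$. Differentiation under the integral gives a constant $k_1$, depending only on $m$, such that

$$|DF_r(t,y)|+|\partial_rF_r(t,y)|\le k_1\operatorname{av}_{\mathbb B(y,r)}f(t,\cdot). \tag{2.1}$$

We set $\theta=(6k_14^m)^{-1}$.

**PROPOSITION 5.** *Let $\Delta=[t_0,t_1]\subset[a,b]$ satisfy $\lambda|\Delta|\le\theta/2$. Outside a set of measure at most*
$$\frac{2\cdot10^m}{\theta}\int_\Delta\int(f-\lambda)_+\,dz\,dt,$$
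*any two points $z,z'$ satisfy*
$$\tfrac12|z-z'|\le|\Phi_{t_0,t}(z)-\Phi_{t_0,t}(z')|\le2|z-z'|\qquad(t\in\Delta).$$

*Proof.* For a continuous curve $\gamma$ on $\Delta$ define

$$\mathcal M_r(\gamma)=\int_\Delta\operatorname{av}_{\mathbb B(\gamma(t),r)}f(t,\cdot)\,dt.$$

Let $\gamma^r_z$ solve $\dot\gamma=F_r(t,\gamma)$, $\gamma(t_0)=z$. The function $\mu(z,r)=\mathcal M_r(\gamma_z^r)$ is continuous for $r>0$, and is at most $Kr^{-m}\|f\|_1$. We define the stopping radius

$$r(z)=\sup\{r>0:\mu(z,r)\ge\theta\},$$

with $r(z)=0$ if there is no such $r$. These radii are bounded, and $\mu(z,r(z))=\theta$ when $r(z)>0$.

Suppose that $r>0$ and $r\ge r(z)$. Differentiating the equation with respect to $r$, and using (2.1) and Gronwall's lemma, we find

$$|\partial_r\gamma_z^r|\le e^{k_1\theta}-1\le\tfrac12.$$

Hence $\|\gamma_z^r-\gamma_z^{2R}\|_\infty\le R$ for $R\ge r$, so that $\mathbb B(\gamma_z^r(t),R)\subset\mathbb B(\gamma_z^{2R}(t),2R)$. It follows that

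$$\mathcal M_R(\gamma^r_z)\le2^m\theta\qquad\text{for all }R\ge r. \tag{2.2}$$

We now compare two curves $\gamma=\gamma_z^r$ and $\gamma'=\gamma_{z'}^{r'}$, where $r\ge r(z)$ and $r'\ge r(z')$ are positive. Suppose that

$$R:=\|\gamma-\gamma'\|_\infty\ge\max(r,r').$$

We have

$$|\dot\gamma-\dot\gamma'|\le|F_r(\gamma)-F_R(\gamma)|+|F_R(\gamma)-F_R(\gamma')|+|F_R(\gamma')-F_{r'}(\gamma')|.$$

By (2.1) and (2.2), the integral over $\Delta$ of the first term on the right is at most

$$k_1\int_r^R\mathcal M_s(\gamma)\,ds\le k_12^m\theta R,$$

and the same is true of the third. For $y$ on the segment from $\gamma(t)$ to $\gamma'(t)$ we have $\mathbb B(y,R)\subset\mathbb B(\gamma(t),2R)$. So the integral of the second term is at most

$$k_12^mR\,\mathcal M_{2R}(\gamma)\le k_14^m\theta R.$$

By the choice of $\theta$, the total variation of $\gamma-\gamma'$ is at most $R/2$. Therefore

$$\min_\Delta|\gamma-\gamma'|\ge\tfrac12\max_\Delta|\gamma-\gamma'|. \tag{2.3}$$

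Let $Z=\{z:r(z)>0\}$. Vitali's covering lemma provides countably many $z_i\in Z$, with radii $r_i=r(z_i)$, such that the balls $\mathbb B(z_i,2r_i)$ are disjoint and the balls $\mathbb B(z_i,10r_i)$ cover $Z$. Put $\gamma_i=\gamma_{z_i}^{r_i}$. For $i\ne j$ we have $|z_i-z_j|\ge2(r_i+r_j)$, so (2.3) applies and gives

$$|\gamma_i(t)-\gamma_j(t)|\ge r_i+r_j\qquad(t\in\Delta).$$

Thus the tubes $\{(t,y):t\in\Delta,\ |y-\gamma_i(t)|<r_i\}$ are disjoint. Since $\mu(z_i,r_i)=\theta$ and $\lambda|\Delta|\le\theta/2$, the integral of $(f-\lambda)_+$ over the $i$-th tube is at least $\frac\theta2|\mathbb B(0,r_i)|$. Summation gives the stated bound for $|Z|$.

For $z\notin Z$, the bound on $\partial_r\gamma_z^r$ shows that $\gamma_z^r$ converges uniformly as $r\to0$. For almost every such $z$ the limit is $\Phi_{t_0,\cdot}(z)$, because the mollified flows converge in measure. It remains to apply (2.3) with $r=r'\le|z-z'|$ and to let $r\to0$. ∎

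*Proof of Theorem 4.* (i) Divide $[a,b]$ into at most $1+2\lambda(b-a)/\theta$ intervals to which Proposition 5 applies. Pull each exceptional set back to time $a$ by the flow, which preserves measure. Let $S$ be the complement of their union, less the null set where the composition law fails. Multiplying the estimates gives the inequalities in (i). The measure of $\mathbf R^m\setminus S$ tends to $0$ as $\lambda\to\infty$, so approximate differentiability follows from Rademacher's theorem.

(ii) Put $\nu(t)=\|h(t,\cdot)\|_{L^q}$ and $[h]=\int_a^b\nu\,dt$, and define

$$h^\sharp(z)=\sup_{0<r<1}\int_a^b\Big(\operatorname{av}_{\mathbb B(\Phi_t(z),r)}\|h(t,\cdot)\|^q\Big)^{1/q}dt.$$

The function $\tilde h=\|h\|^q\nu^{1-q}$, taken to be $0$ where $\nu=0$, has integral $[h]$. If $h^\sharp(z)>\eta$, then Hölder's inequality in $t$ yields an $r<1$ with

$$\int_a^b\!\int_{\mathbb B(\Phi_t(z),r)}\tilde h\ \ge\ \eta^q[h]^{1-q}\,|\mathbb B(0,r)|.$$

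Fix $S$ and $\Lambda$ as in (i), and apply Vitali's lemma to the balls $\mathbb B(z,\Lambda r)$ so obtained with $z\in S$. By (i), disjoint balls give disjoint tubes. Hence

$$|\{z\in S:h^\sharp(z)>\eta\}|\le(5\Lambda)^m\,([h]/\eta)^q. \tag{2.4}$$

Also, by Minkowski's inequality, the function $z\mapsto\int_a^b\|h(t,\Phi_t(z))\|\,dt$ has $L^q$ norm at most $[h]$.

Assertion (ii) is clear for continuous $h$ of compact support. Write a general $h$ as such a function plus a function $h_1$ with $[h_1]$ as small as we please. The upper limit in (ii) is at most

$$h_1^\sharp(z)+\int_a^b\|h_1(t,\Phi_t(z))\|\,dt.$$

By (2.4) and Chebyshev's inequality, that upper limit vanishes almost everywhere on $S$. Now let $\lambda\to\infty$. ∎

## 3. Taylor's formula along an extremal

The results of this section are versions, for tubes, of the pointwise theorem of Calderón and Zygmund [8]. We fix a cutoff $\chi$ as in 1.2. Let $\varphi$ be either $H$ or, in the setting of Theorem 2, an entry of $g$ or $G$, regarded as a function of $(t,x,p)$. The symbol $D$ refers to $(x,p)$.

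The flow preserves measure. So along almost every extremal $z$, the function $\varphi$ and its derivatives up to order two are integrable, and for almost every $t$ the point $z(t)$ is a Lebesgue point of $\varphi(t,\cdot)$ and $D\varphi(t,\cdot)$. For small $\zeta=(u,w)$ and small $r$ we set

$$R_t(\zeta)=\varphi(t,z(t)+\zeta)-\varphi(t,z(t))-D\varphi(t,z(t))\zeta-\tfrac12\langle D^2\varphi(t,z(t))\zeta,\zeta\rangle,$$

$$\omega(t,r)=\Big(\operatorname{av}_{|u|<r}\ \sup_{|w|<r}|D^2R_t(u,w)|^q\Big)^{1/q},\qquad \Pi_r=\{|u|<r,\ |w|<r\}.$$

Let $E$ be the space of continuous matrix functions of $p$ which vanish at infinity. Put $h(t,x,p)=D^2(\chi\varphi)(t,x,\cdot)\in E$ for $p$ in a large ball, and $h=0$ otherwise. Since $\Pi_r\subset\mathbb B(0,2r)$, the quantity $\omega(t,r)$ is bounded by the sum of two terms. One is a constant times the integrand in Theorem 4(ii), with radius $2r$. The other is the modulus of continuity, at distance $r$, of the function $h(t,z(t))\in E$; its integral tends to $0$ by dominated convergence. So $\int\omega(t,r)\,dt\to0$ along almost every extremal. Consequently

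$$\sigma_\rho(t):=\omega(t,\rho)+\frac1\rho\int_0^\rho\omega(t,r)\,dr\quad\text{satisfies}\quad\lim_{\rho\to0}\int_a^b\sigma_\rho\,dt=0. \tag{3.1}$$

For any $\psi\in W^{1,1}$, the derivative of $r\mapsto\operatorname{av}_{\Pi_r}|\psi|$ is at most $2\operatorname{av}_{\Pi_r}|D\psi|$. We apply this to $DR_t$ and then to $R_t$; in both cases the mean tends to $0$ with $r$. The result is

$$\operatorname{av}_{\Pi_\rho}|R_t|\le K\rho^2\sigma_\rho(t). \tag{3.2}$$

So far $n$ and $q$ have been unrestricted.

**PROPOSITION 6.** *Let $\varphi=H$, and let $(n,q)$ be admissible. Along almost every extremal, as $\rho\to0$,*

$$\int_a^b\sup_{|\zeta|\le\rho}|R_t(\zeta)|\,dt=o(\rho^2),\qquad\int_a^b\sup_{|\zeta|\le\rho}|\partial_wR_t(\zeta)|\,dt=o(\rho). \tag{3.3}$$

*Proof.* Fix $t$, and let $k(u)=\sup_{|w|<\rho}|D^2R_t(u,w)|$. For almost every $u$ the Hessian of $R_t(u,\cdot)$ is bounded by $k(u)$, whence

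$$\sup_{|w|<\rho}|R_t(u,w)|\le K\operatorname{av}_{|w|<\rho}|R_t(u,\cdot)|+K\rho^2k(u).$$

Averaging in $u$ and using (3.2), we get $\operatorname{av}_{|u|<\rho}|R_t(\cdot,w)|\le K\rho^2\sigma_\rho(t)$ for each $|w|<\rho$. Since $(n,q)$ is admissible, Sobolev's inequality in the variable $u$ gives, for almost every such $w$,

$$\sup_{|u|<\rho}|R_t(u,w)|\le K\operatorname{av}_{|u|<\rho}|R_t(\cdot,w)|+K\rho^2\omega(t,\rho)\le K\rho^2\sigma_\rho(t).$$

By continuity the bound holds on the closure of $\Pi_\rho$. With (3.1) this proves the first estimate.

Since $H$ is convex in $p$, the function $R_t(u,w)+\frac12\langle B(t)w,w\rangle$ is convex in $w$. Comparing its values at points a distance $\eta\rho$ apart, where $0<\eta<1$, we obtain

$$\sup_{|\zeta|\le\rho}|\partial_wR_t|\le\frac2{\eta\rho}\sup_{|\zeta|\le2\rho}|R_t|+\frac{\eta\rho}2|B(t)|.$$

Integrate and divide by $\rho$; then let $\rho\to0$ and $\eta\to0$, in that order. ∎

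In part of the range of Theorem 2 no uniform bound is available, and we estimate the remainder only along the competing curve. We use the trace form of Sobolev's theorem [16, Section 1.4.5]. Suppose that $q>(N-1)/2$ or $N\le3$. Let $X$ be a ball of radius $\rho$ in $\mathbf R^N$, and let $\nu$ be a measure on $X$ which gives every ball of radius $r$ mass at most $Mr$. Then every continuous $\psi\in W^{2,q}(X)$ satisfies

$$\int|\psi|\,d\nu\le KM\rho\Big\{\operatorname{av}_X|\psi|+\rho^2\big(\operatorname{av}_X|D^2\psi|^q\big)^{1/q}\Big\}. \tag{3.4}$$

Almost every geodesic is $C^1$ with $\dot x$ nowhere zero. Indeed $\dot x=G(x)p$, and $|\dot p|\le k(t)|p|$ with $k$ integrable, so $p$ never vanishes unless $p(a)=0$.

Call a continuous curve $y$ *$(M,\rho)$-regular* if $\|y-x\|_\infty\le\rho$ and if, during any time interval of length at most $\rho$, it spends time at most $Mr$ in any ball of radius $r$.

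**PROPOSITION 7.** *Under the hypotheses of Theorem 2, let $\varphi$ be an entry of $g$ or $G$, so that $R_t$ depends on $u$ alone. Along almost every geodesic, for each $M$,*

$$\int_a^b|R_t(y(t)-x(t))|\,dt=o(\rho^2)$$

*as $\rho\to0$, uniformly over the $(M,\rho)$-regular curves $y$.*

*Proof.* Put $\psi_t(\xi)=R_t(\xi-x(t))$. This is $\varphi$ minus a quadratic polynomial. Divide $[a,b]$ into intervals $\Delta$ of length between $\rho/2$ and $\rho$, and let $\rho'=(\|\dot x\|_\infty+2)\rho$. A ball $X$ of radius $\rho'$, centered at a point of $x(\Delta)$, contains $y(\Delta)$ and lies in $\mathbb B(x(t),2\rho')$ for every $t\in\Delta$. Write $\sigma=\sigma_{2\rho'}$. By (3.2) and the definition of $\omega$, for almost every $t\in\Delta$,

$$\operatorname{av}_X|\psi_t|+\rho^2\big(\operatorname{av}_X|D^2\psi_t|^q\big)^{1/q}\le K\rho^2\sigma(t).$$

Choose such a time $s$ with $\sigma(s)\le\operatorname{av}_\Delta\sigma$. Apply (3.4) to $\psi_s$ and to the image under $y$ of Lebesgue measure on $\Delta$. This gives

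$$\int_\Delta|\psi_s(y(t))|\,dt\le K\rho^3\sigma(s)\le K\rho^2\int_\Delta\sigma\,dt.$$

The difference $\psi_t-\psi_s$ is a quadratic polynomial, so

$$\sup_X|\psi_t-\psi_s|\le K\operatorname{av}_X|\psi_t-\psi_s|\le K\rho^2(\sigma(t)+\sigma(s)).$$

Thus $\int_\Delta|\psi_t(y(t))|\,dt\le K\rho^2\int_\Delta\sigma\,dt$. Sum over $\Delta$ and use (3.1). ∎

## 4. An associated Riccati equation

In this section $A,B,C$ are integrable, $B$ and $C$ are symmetric, and $B>0$ a.e. Apart from the jump in Proposition 8 the material is classical [18][9, Section 2]. We include proofs because the coefficients are unbounded.

**PROPOSITION 8.** *Suppose that* (J)′ *holds. There are $\delta,K>0$ with the following property. For each $s\in(a,b)$ there is a symmetric matrix function $Q_s$, bounded by $K$ and absolutely continuous on either side of $s$, such that*

$$\dot Q_s+Q_sA+A^*Q_s+Q_sBQ_s-C=0\ \text{ a.e.},\qquad Q_s(s-)-Q_s(s+)=\delta I. \tag{4.1}$$

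*Proof.* Let $(U_0,Y_0)$ and $(U_1,Y_1)$ be the matrix solutions of (1.3) equal to $(0,I)$ and $(I,0)$ at $a$. For any two matrix solutions $(U,Y)$ and $(U',Y')$, the quantity $U^*Y'-Y^*U'$ is constant. In particular $U_1^*Y_1=Y_1^*U_1$ and $U_1^*Y_0-Y_1^*U_0=I$. On an interval $[a,a+\tau]$ where $U_1$ is invertible, differentiation then gives

$$U_1^{-1}(t)U_0(t)=\int_a^tU_1^{-1}B\,(U_1^{-1})^*\,dt'. \tag{4.2}$$

The right side is positive semidefinite, so $U=U_0+\epsilon U_1$ is invertible on $[a,a+\tau]$ for every $\epsilon>0$. By (J)′, $U_0$ is invertible on $[a+\tau,b]$, and hence so is $U$ for small $\epsilon$. With $Y=Y_0+\epsilon Y_1$, the matrix $Q=YU^{-1}$ is symmetric and solves the Riccati equation on $[a,b]$.

Let $Q_s=Q$ on $[a,s)$, and continue from $s$ with the solution whose initial value is $Q(s)-\delta I$. As long as $|Q_s-Q|\le1$, we have

$$|\dot Q_s-\dot Q|\le k(t)|Q_s-Q|,\qquad k=2|A+BQ|+|B|.$$

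Take $\delta=\frac12\exp(-\int_a^bk\,dt)$. By Gronwall's lemma, $Q_s$ exists up to $b$ and stays within distance $1$ of $Q$. ∎

Formula (4.2) did not use (J)′, and its right side is positive definite for $t>a$. Also, $U_1$ is invertible as long as the integral of $|A|+|B|+|C|$ is small. Hence:

**COROLLARY.** (J)′ *holds on every sufficiently short subinterval.*

A *variation* is a pair $(u,w)$, with $w$ bounded and measurable, such that $\dot u=Au+Bw$ and $u(a)=u(b)=0$. For any bounded pair we put

$$J_2(u,w)=\int_a^b\{\langle Bw,w\rangle+\langle Cu,u\rangle\}\,dt.$$

Since $B>0$, the system $\dot u=Au+Bw$ can be steered between any two values, on any interval, by a bounded $w$. Indeed, let $\dot\Psi=A\Psi$ with $\Psi$ invertible. The choice $w=(\Psi^{-1})^*\xi$ changes $\Psi^{-1}u$ by a positive definite matrix times $\xi$.

**PROPOSITION 9.** *If* (J) *fails, some variation has $J_2<0$.*

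*Proof.* Let $(u_0,w_0)$ be a nonzero solution of (1.3) with $u_0(a)=u_0(c)=0$, where $a<c<b$. Then $w_0(c)\ne0$. Replace the solution by zero on $(c,b]$; this produces a variation. For any variation $(u,w)$ we have, on $[a,c]$,

$$\frac d{dt}\langle w_0,u\rangle=\langle Bw_0,w\rangle+\langle Cu_0,u\rangle.$$

Hence $J_2(u_0,w_0)=0$, and

$$J_2(u_0+\epsilon u,w_0+\epsilon w)=2\epsilon\langle w_0(c),u(c)\rangle+O(\epsilon^2).$$

Choose a variation with $u(c)=-w_0(c)$, and take $\epsilon>0$ small. ∎

## 5. The proof of Theorems 1 and 2

Fix an extremal along which the relevant results of Section 3 hold. Those results persist on subintervals, so it is enough to argue on $[a,b]$. From now on $R_t$ is the remainder for $\varphi=H$.

Let $y=x+u$ be an arc uniformly near $x$, and let $w$ be small and measurable. Apply (1.2) at $(y,p+w)$ and at $(x,p)$, expand $H$, and use (E). We find

$$\begin{aligned}L(t,y,\dot y)-L(t,x,\dot x)\ \ge\ &\frac d{dt}\langle p,u\rangle+\langle w,\dot u-Au\rangle\\&+\tfrac12\langle Cu,u\rangle-\tfrac12\langle Bw,w\rangle-R_t(u,w),\end{aligned} \tag{5.1}$$

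with equality if $\dot y=H_p(t,y,p+w)$.

Let $y$ be feasible, and let $\rho=\|u\|_\infty>0$ be attained at $s$. Take $w=Q_su$, so that $p+w=W_y$ for the verification function built on $Q_s$. By (4.1), away from $s$ the right side of (5.1) is

$$\frac d{dt}\Big\{\langle p,u\rangle+\tfrac12\langle Q_su,u\rangle\Big\}-R_t(u,Q_su).$$

This is the Hamilton–Jacobi inequality, with an error term. Integrating over $[a,s]$ and $[s,b]$, we see that (J)′ implies

$$J(y)-J(x)\ge\frac\delta2\rho^2-\int_a^b|R_t(u,Q_su)|\,dt. \tag{5.2}$$

*Proof of Theorem 1.* Since $|(u,Q_su)|\le K\rho$, assertion (a) follows from (5.2) and Proposition 6.

For (b), suppose that (J) fails, and let $(\bar u,\bar w)$ be a variation with $J_2<0$. Choose bounded functions $w^1,\dots,w^n$ which steer $\dot u=Au+Bw$ from $0$ at time $a$ to the coordinate vectors at time $b$. For $\xi\in\mathbf R^n$ put $w_\xi=\bar w+\sum\xi_iw^i$. For each integrable $e$ the problem

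$$\dot u=Au+Bw_\xi+e,\qquad u(a)=u(b)=0 \tag{5.3}$$

has exactly one solution $(u,\xi)$. It depends affinely on $e$, and

$$\|u-\bar u\|_\infty+|\xi|\le K\|e\|_1.$$

Let $\Sigma$ be the set of pairs $(u,\xi)$, with $u$ continuous, for which $\|u-\bar u\|_\infty+|\xi|\le1$. Given a small $\epsilon>0$, map a point of $\Sigma$ to the solution of (5.3) with

$$e(t)=\epsilon^{-1}\partial_wR_t(\epsilon u(t),\epsilon w_\xi(t)).$$

By (3.3) we have $|e|\le k_\epsilon$, where $k_\epsilon$ does not depend on $(u,\xi)$ and $\|k_\epsilon\|_1\to0$. So for small $\epsilon$ the map sends $\Sigma$ into itself. It is continuous by (H1) and dominated convergence, and compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point $(u_\epsilon,\xi_\epsilon)$, which tends to $(\bar u,0)$ as $\epsilon\to0$.

Write $w_\epsilon=w_{\xi_\epsilon}$, and let $e_\epsilon$ be the corresponding $e$. The arc $y=x+\epsilon u_\epsilon$ is feasible and satisfies $\dot y=H_p(t,y,p+\epsilon w_\epsilon)$. Equality therefore holds in (5.1), and

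$$\begin{aligned}J(y)-J(x)&=\frac{\epsilon^2}2J_2(u_\epsilon,w_\epsilon)+\epsilon^2\int_a^b\langle w_\epsilon,e_\epsilon\rangle\,dt-\int_a^bR_t(\epsilon u_\epsilon,\epsilon w_\epsilon)\,dt\\&=\frac{\epsilon^2}2J_2(\bar u,\bar w)+o(\epsilon^2).\end{aligned}$$

This is negative for small $\epsilon$, which proves (b). Assertion (c) now follows from the Corollary to Proposition 8. ∎

*Proof of Theorem 2.* Assume (J)′. In $H(x+u,p+w)$, replace $G(x+u)$ by its Taylor polynomial plus its remainder $R^G_t(u)$. For $|(u,w)|\le K\rho$ this gives

$$|R_t(u,w)|\le K|R_t^G(u)|+K\rho^3\big(|DG|+|D^2G|\big)(x(t)).$$

By (5.2) and Proposition 7, for each $M$ there is $\rho_M>0$ such that

$$J(y)\ge J(x)+\frac\delta4\rho^2 \tag{5.4}$$

whenever $y$ is feasible and $(M,\rho)$-regular, with $0<\rho=\|y-x\|_\infty<\rho_M$.

To pass to arbitrary arcs, divide $[a,b]$ into equal intervals of small length $\tau$. Let $y$ be feasible with $\|y-x\|_\infty<\tau^2$. On each interval replace $y$ by a path of least energy with the same end values, and call the result $\tilde y$. Such paths exist by the direct method, since $g$ is continuous and the end values are close. They are shortest paths of constant speed, and $J(\tilde y)\le J(y)$.

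The following bounds hold with $K$ independent of $\tau$. Since $x$ is $C^1$ with $\dot x\neq0$, the end values of each piece are at a distance between $\tau/K$ and $K\tau$. So the speeds lie between $1/K$ and $K$, and $\rho:=\|\tilde y-x\|_\infty\le K\tau$. The part of a shortest path between its first and last visits to a ball of radius $r$ has length at most $Kr$. Finally, an interval of length $\rho$ meets at most $K$ pieces.

Thus $\tilde y$ is $(M,\rho)$-regular, with $M$ independent of $\tau$. For $\tau$ small enough, (5.4) gives $J(y)\ge J(\tilde y)\ge J(x)$. If $J(y)=J(x)$, then each piece of $y$ already has least energy. We may then take $\tilde y=y$, and (5.4) forces $y=x$. This proves sufficiency.

For necessity, let $u$ be smooth and vanish at $a$ and $b$. On short intervals the velocity of $x+\epsilon u$ is near a fixed nonzero vector. So for small $\epsilon>0$ this curve is $(M,\epsilon\|u\|_\infty)$-regular, with $M$ fixed. By Proposition 7 we may replace $g$ by its Taylor polynomial in $J(x+\epsilon u)$, with an error $o(\epsilon^2)$. The linear term vanishes by (E). The derivatives of $g$ and $G$ obey the usual product rule almost everywhere, so along almost every geodesic

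$$A=-L_{vv}^{-1}L_{vx},\qquad B=L_{vv}^{-1},\qquad C=L_{xx}-L_{xv}L_{vv}^{-1}L_{vx}.$$

We obtain

$$J(x+\epsilon u)-J(x)=\frac{\epsilon^2}2\int_a^b\{\langle B^{-1}(\dot u-Au),\dot u-Au\rangle+\langle Cu,u\rangle\}\,dt+o(\epsilon^2).$$

Here $B$ and $B^{-1}$ are bounded, and $A\in L^2$ along almost every geodesic because $Dg\in L^2_{\rm loc}$. The integral is therefore continuous on $W_0^{1,2}$. For a variation $(u,w)$ we have $u\in W_0^{1,2}$, and the integral equals $J_2(u,w)$. If (J) fails, Proposition 9 and density show that it is negative for some smooth $u$. Then $x$ is not even a weak local minimum.

Lastly, by the Corollary to Proposition 8, $[a,b]$ is covered by finitely many overlapping intervals on each of which $x$ is a strong local minimum. A path of least energy joining the ends of a subarc of duration $\tau$ stays within $K\tau$ of that subarc. For small $\tau$ it can be spliced into $x$ to form a competitor on one of these intervals. So the subarc has least energy, and hence least length. ∎

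## 6. The proof of Theorem 3

Let $n\ge3$ and $q=n/2$; note that $q>1$. We build $V$ from thin ridges which lie close to almost every extremal, and in which the extremal itself spends very little time.

**PROPOSITION 10.** *Let $\Gamma$ be a finite union of compact smooth immersed curves in $\mathbf R^{n+1}$. There is a smooth, compactly supported $\phi$, with $0\le\phi\le1$ and $\phi=1$ on $\Gamma$, whose $W^{2,q}$ norm is as small as we please.*

*Proof.* Let $\beta:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $\mathbf R^n$ put

$$\psi_\epsilon(\xi)=\beta(\log|\xi|/\log\epsilon),\qquad\psi_\epsilon(0)=1.$$

This function vanishes for $|\xi|\ge\epsilon$. For $j=1,2$ its derivatives of order $j$ are supported in $\epsilon^2\le|\xi|\le\epsilon$ and bounded by $K|\xi|^{-j}/|\log\epsilon|$. Hence

$$\|\psi_\epsilon\|_{W^{2,q}}^q\le K|\log\epsilon|^{1-q}\to0.$$

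If $\Gamma$ is a graph $\xi=\gamma(s)$ over one coordinate axis, take $\psi_\epsilon(\xi-\gamma(s))$ times a cutoff in $s$. In general $\Gamma$ is a finite union of such graphs. If $\phi$ serves for one set and $\phi'$ for another, then $\phi+(1-\phi)\phi'$ serves for their union, provided that $\phi'$ is chosen small enough after $\phi$ is fixed. ∎

Let $\mathcal C_k$ be the set of curves $c:[a,b]\to\mathbf R^{n+1}$ with $\|c\|_{W^{2,q}}\le k$ and $|\dot c|\ge1/k$. It is precompact in $C^1$. We define

$$V=\sum_{k\ge1}2^{-k}\phi_k$$

by induction. Let $V_k$ be the sum of the terms of index less than $k$, and put

$$\delta_k=4^{-k}(1+\|V_k\|_{C^1})^{-1}.$$

Choose finitely many smooth immersed curves such that each $c\in\mathcal C_k$ is within $\delta_k$ of one of them in $C^1$. We require the approximating curve to have the form $(t,\gamma(t))$ whenever $c$ has that form. Let $\phi_k$ be given by Proposition 10 for the union of these curves, with $\|\phi_k\|_{W^{2,q}}\le2^{-k}$. Then $V$ is continuous, $0\le V\le1$, and $V\in W^{2,q}$.

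To an extremal we associate the $C^1$ curve $c(t)=(t,x(t))$ in the first problem, and $c=x$ in the second. The flow preserves measure, so along almost every extremal

$$\sum_k\big\{\|\phi_k\circ c\|_{L^q}+\|(D\phi_k)\circ c\|_{L^q}\big\}<\infty. \tag{6.1}$$

It follows that $V\circ c$ and $p$ are in $W^{1,q}$. So is $\dot x$, which equals $p$ in the first problem and $p/(2-V\circ c)$ in the second. Also $\dot c$ never vanishes along almost every extremal. Thus $c\in\mathcal C_k$ for all large $k$. Let $\gamma_k$ be the corresponding approximating curve.

Given a subinterval, choose a smooth $\eta$ which is supported in its interior and equals $1$ on an interval $\Delta$. The curves

$$c_k=c+\eta(\gamma_k-c)$$

define feasible arcs $x_k$ which tend to $x$ in $C^1$. In both problems $L$ is a constant multiple of $|\dot x|^2$ minus $V(c)\,\ell(\dot x)$, where $\ell=1$ or $\ell=\frac12|\dot x|^2$. For large $k$, the factor $\ell(\dot x_k)$ is at least some fixed $\ell_0>0$. Since $\phi_k(c_k)=1$ on $\Delta$ and every $\phi_j$ is nonnegative,

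$$J(x_k)-J(x)\le K\delta_k(1+\|V_k\|_{C^1})-2^{-k}\ell_0|\Delta|+K\sum_{j\ge k}2^{-j}\int_a^b\phi_j(c)\,dt.$$

The first term is $K4^{-k}$, and the last is $o(2^{-k})$ by (6.1). So $J(x_k)<J(x)$ for large $k$, and $x$ is not a weak local minimum on the given subinterval. ∎

*Remarks.* The derivative in measure of the flow solves the linearized equation [15], and it must agree with the approximate derivative furnished by Theorem 4. Conjugate points therefore keep their classical meaning. For each $c$ and almost every extremal, $c$ is conjugate exactly when the approximate derivative of $x(c)$ with respect to $p(a)$ is singular.

The constants in Theorem 1 depend on the extremal. The estimate in Theorem 4(i) depends on the uniform integrability of $DF$, and we claim no bound in terms of $\|DF\|_1$ alone. We have not treated second derivatives which are measures. Nor have we decided whether a Lipschitz bound on the data would permit a lower exponent.
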